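\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{example}{Example}

\newcommand{\IC}{\mathbb C}
\newcommand{\Cnn}{\IC^{n\times n}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Rk}{\mathsf P}
\newcommand{\tr}{\operatorname{tr}}

\title{Joint Spectral Radius and Rank-one Matrices\\ without Extremal Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Xiao, and Morris, showed that a finite set of complex square matrices has the
finiteness property if at most one of its members has rank greater than one. In the first
part of this paper we prove this theorem directly from the definition of the joint spectral
radius, by one induction on the length of a product. The proof needs no extremal norm, no
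reduction to irreducible families and no Berger--Wang formula. It also covers Morris's
extension to finite sets whose members of rank greater than one have a strictly smaller
joint spectral radius than the whole set. In the second part we give a short self-contained
proof of Liu and Xiao's formula for the joint spectral radius of an arbitrary finite set in
terms of rank-one approximations, including the trace formula on which it rests.
\end{abstract}

\section{Introduction}

The joint spectral radius measures how fast long products of matrices from a given set can
grow. It governs the stability of switched linear systems and the regularity of wavelets,
and it appears in several counting problems; see \cite{Jungers}. In these applications it is
useful to know when its exact value is given by a single finite product.

Throughout, $\F=\{A_1,\dots,A_m\}\subset\Cnn$ is nonempty, $\F_k$ is the collection of the
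$m^k$ products of $k$ members of $\F$, $\|\cdot\|$ is the spectral norm, and $\rho(A)$ is
the spectral radius of a matrix $A$. A product $W$ is always taken together with its
sequence of factors, and $|W|$ denotes its length. The joint spectral radius (JSR) of Rota
and Strang \cite{RS} is
\[
 \rho(\F)=\lim_{k\to\infty}\max_{W\in\F_k}\|W\|^{1/k},
\]
where the limit exists by submultiplicativity. Letting $j\to\infty$ in
$\rho(W)\le\|W^j\|^{1/j}$ gives
\begin{equation}\label{easy}
 \rho(W)^{1/|W|}\le\rho(\F)\qquad(|W|\ge1).
\end{equation}
A product that gives equality in \eqref{easy} is called \emph{maximizing}, and $\F$ has the
\emph{finiteness property} if it has a maximizing product. The Berger--Wang formula
\cite{BW} says that $\rho(\F)$ equals the generalized spectral radius
$\limsup_k\max_{W\in\F_k}\rho(W)^{1/k}$ of \cite{DL}. Lagarias and Wang \cite{LW}
conjectured that the finiteness property always holds, but it fails for some pairs of
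$2\times2$ matrices \cite{BM,BTV}. It does hold when at most one member of $\F$ has rank
greater than one. Earlier work on this result follows two approaches.

The first approach uses extremal norms. Dai, Huang, Liu and Xiao \cite{DHLX} treated real
pairs with a rank-one member, and Liu and Xiao \cite{LX} obtained the general statement.
Both papers reduce to irreducible families and then invoke the existence of a Barabanov
norm. Morris \cite{Morris} proved a broader theorem, in which several members may have
higher rank provided that their JSR is smaller than $\rho(\F)$. His is the simplest earlier
proof known to us. It applies the pigeonhole principle when an extremal norm exists. When
none exists, it uses a block triangularization lemma from \cite{Elsner}, the Berger--Wang
formula and an induction on the dimension.

The second approach is graph-theoretic. For families in which \emph{every} member has rank
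one, Ahmadi and Parrilo \cite{AP} identified the computation of the JSR with a maximum cycle
mean problem.

This paper contributes proofs of known theorems.
\begin{enumerate}
\item[(i)] We prove the finiteness theorem of \cite{LX}, together with Morris's extension,
from one elementary inequality (Lemma~\ref{key}). None of the structure theory above is
needed. Apart from the definition of $\rho(\F)$, we use only Gelfand's formula
$\rho(A)=\lim_k\|A^k\|^{1/k}$.
\item[(ii)] We prove the characterization in \cite{LX} of the JSR of any finite family by
rank-one approximations. There it is deduced from the trace formula of Chen and Zhou
\cite{CZ}, which we prove here in a few lines.
\end{enumerate}

Several ingredients are borrowed. Looking for a repeated rank-one factor is the central step
of \cite{LX,Morris}, and removing the loop between the two occurrences is the matrix form of
the cycle decomposition behind \cite{AP}. For pairs, the resulting factorization of spectral
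radii appears in \cite{DHLX,Morris2}. Bounding a product by splitting off an initial segment
of small norm goes back at least to Gripenberg \cite{Grip}; see also \cite{MR}. Our
observation is that loop removal and splitting fit into a single induction, which makes an
extremal norm unnecessary. The sources for (ii) are given in Section~3.

Section~2 proves the finiteness theorem and gives two examples. Section~3 treats rank-one
approximation, first for general and then for nonnegative families. Section~4 contains
concluding remarks.

\section{Finite families with rank-one members}

Let $\G\subset\F$ consist of the members of rank greater than one. Call a product
\emph{simple} if no member of $\F\setminus\G$ occurs twice among its factors. The identity
matrix is the product of length $0$. A maximum over the empty set is $0$, so that
$\rho(\emptyset)=0$.

We need one fact about a matrix $R=xy^*$ of rank at most one: for every $X$,
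\[
 RXR=(y^*Xx)\,R\qquad\text{and}\qquad \rho(XR)=|y^*Xx|.
\]
A product that is not simple has the form $W=URXRV$, where $R\in\F\setminus\G$ and $U,X,V$
are products, possibly empty. It is therefore a scalar multiple of $URV$, and
\begin{equation}\label{loop}
 \|W\|=\rho(XR)\,\|URV\|,\qquad \rho(W)=\rho(XR)\,\rho(URV).
\end{equation}
The lengths of $XR$ and $URV$ are positive and add up to $|W|$.

\subsection{The finiteness property}

For $N\ge1$ put
\[
 \alpha_N=\max_{1\le|W|\le N}\rho(W)^{1/|W|},\qquad
 \beta_N=\max_{|W|=N,\ W\text{ simple}}\|W\|^{1/N}.
\]
The classical upper bound for $\rho(\F)$ involves the norms of all products of length $N$.
The next lemma shows that, once $\alpha_N$ is taken into account, the simple ones suffice.

\begin{Lemma}\label{key}
For every finite family $\F$ and every $N\ge1$,
\[
 \alpha_N\le\rho(\F)\le\max\{\alpha_N,\beta_N\}.
\]
\end{Lemma}

\begin{proof}
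The first inequality is \eqref{easy}. For the second, let $t>\max\{\alpha_N,\beta_N\}$ and
choose $C$ such that
\begin{equation}\label{bound}
 \|W\|\le Ct^{|W|}
\end{equation}
for the finitely many products of length less than $N$. We extend \eqref{bound} to all
products by induction on the length. Let $|W|\ge N$.

If the first $N$ factors of $W$ form a simple product $U$, write $W=UV$. Then
\[
 \|W\|\le\|U\|\,\|V\|\le t^N\cdot Ct^{|V|}=Ct^{|W|}.
\]
Otherwise $W=URXRV$ with $R\in\F\setminus\G$ and $|XR|<N$, and \eqref{loop} gives
\[
 \|W\|=\rho(XR)\,\|URV\|\le t^{|XR|}\cdot Ct^{|URV|}=Ct^{|W|}.
\]
Thus \eqref{bound} always holds, and $\rho(\F)\le t$.
\end{proof}

The main theorem follows because a long simple product consists almost entirely of members
of $\G$.

\begin{Theorem}\label{main}
Let $\F\subset\Cnn$ be finite and nonempty, and let $\G$ be the set of its members of rank
greater than one. Suppose that $\G$ has at most one member, or that $\rho(\G)<\rho(\F)$.
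Then $\F$ has the finiteness property, and every maximizing product of minimal length is
simple.
\end{Theorem}

\begin{proof}
Suppose first that $\rho(\G)<\rho(\F)$, and fix $s$ strictly between these two numbers. By
the definition of $\rho(\G)$, there is $K\ge1$ such that $\|B\|\le Ks^{|B|}$ whenever $B$ is
a product of members of $\G$ or a single member of $\F\setminus\G$. A simple product is a
concatenation of at most $2m+1$ such pieces $B$. Hence, for large $N$,
\[
 \beta_N\le K^{(2m+1)/N}s<\rho(\F).
\]
Lemma~\ref{key} gives $\rho(\F)=\alpha_N$, which is the finiteness property.

In the remaining case, $\rho(\G)=\rho(\F)$ and $\G$ has at most one member. If $\G=\{A\}$,
then $A$ is maximizing by Gelfand's formula. If $\G$ is empty, then $\rho(\F)=0$ and every
member of $\F$ is maximizing.

Finally, let $W=URXRV$ be a product that is not simple. By \eqref{loop},
$\rho(W)^{1/|W|}$ is a weighted geometric mean of the corresponding numbers for the shorter
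products $XR$ and $URV$, so it is at most the larger of them. Hence $W$ is not a maximizing
product of minimal length.
\end{proof}

The explicit formulas of \cite{LX} are obtained by listing the simple products.

\begin{Corollary}\label{formulas}
If all members of $\F$ have rank at most one, then
\[
 \rho(\F)=\max_{1\le k\le m}\ \max_{i_1,\dots,i_k\text{ distinct}}
 \rho(A_{i_1}\cdots A_{i_k})^{1/k}.
\]
If $A_2,\dots,A_m$ have rank at most one and $A_1$ is arbitrary, then $\rho(\F)$ is the
largest among $\rho(A_1)$ and the numbers
\[
 \rho\bigl(A_1^{n_1}A_{i_1}\cdots A_1^{n_\ell}A_{i_\ell}\bigr)^{1/(n_1+\dots+n_\ell+\ell)},
\]
where $\ell\ge1$, $n_j\ge0$, and $i_1,\dots,i_\ell\in\{2,\dots,m\}$ are distinct.
\end{Corollary}

\begin{proof}
By \eqref{easy}, no listed number exceeds $\rho(\F)$. By Theorem~\ref{main}, some simple
product is maximizing. In the first case its factors are distinct. In the second case it is
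a power of $A_1$ or a cyclic permutation of a listed product, and cyclic permutations
preserve the spectral radius.
\end{proof}

Lemma~\ref{key} also provides a stopping test: if $\beta_N\le\alpha_N$, then
$\rho(\F)=\alpha_N$. The proof of Theorem~\ref{main} shows that the test succeeds for all
large $N$ when $\rho(\G)<\rho(\F)$. Its last paragraph shows that $\alpha_N$, like
$\beta_N$, can be computed from simple products alone.

\subsection{Examples}

\begin{example}[\cite{DHLX}]
Let $\F=\{A,R\}$, where
\[
 A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad R=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
\end{example}
The simple products are $A^k$ and $A^iRA^j=(1,i)^T(j,1)$. Their spectral radii are $1$ and
$i+j$, so $\alpha_{15}=4^{1/5}$, attained at $A^4R$. Moreover, $\|A^{15}\|\le16$, and
$\|A^iRA^j\|\le(1+i)(1+j)\le64$ when $i+j=14$. Hence $\beta_{15}\le64^{1/15}=4^{1/5}$, and
the stopping test gives $\rho(\F)=4^{1/5}$. Only $16$ of the $2^{15}$ products of length
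$15$ had to be examined.

\begin{example}
Let $e_1,\dots,e_m$ be the standard basis of $\IC^m$, and let $A_i=e_ie_{i+1}^*$, with
indices taken modulo $m$.
\end{example}
A nonzero product of length $k$ equals $e_ie_{i+k}^*$ for some $i$. Its spectral radius is
$1$ if $m$ divides $k$, and $0$ otherwise. This standard family shows that the length bound
$m$ in Corollary~\ref{formulas} is sharp.

\section{Rank-one approximation of the JSR}

We now drop all assumptions on the ranks. For each $A\in\Cnn$ fix a singular value
decomposition $A=\sum_{i=1}^n\sigma_iu_iv_i^*$. Following \cite{LX}, let $\Rk(A)$ be a
summand whose trace has the largest modulus, with ties broken arbitrarily. Then
\begin{equation}\label{P}
 \tfrac1n|\tr A|\le|\tr\Rk(A)|=\rho(\Rk(A)),\qquad \|\Rk(A)\|\le\|A\|.
\end{equation}
Write $\Rk(\F_k)=\{\Rk(W):W\in\F_k\}$ and
\[
 \tau_k=\max_{W\in\F_k}|\tr W|,\qquad \mu_k=\max_{W\in\F_k}\|W\|.
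\]
The JSR of a family is at least the spectral radius of each member and at most the largest
norm of a member. So \eqref{P} gives, as in \cite{LX},
\begin{equation}\label{sandwich}
 \tau_k/n\le\rho(\Rk(\F_k))\le\mu_k.
\end{equation}

\subsection{General families}

By \eqref{sandwich}, it remains to compare traces with norms. This is done by the theorem of
Chen and Zhou \cite{CZ}. We reduce it to the case of one matrix by means of the sums of
Kronecker powers introduced by Blondel and Nesterov \cite{BN}. Traces of such sums were used
for nonnegative families in \cite{LX}, extending a result of Xu \cite{Xu}. Pairing each
matrix with its complex conjugate lets that computation work for every family.

\begin{Lemma}\label{trace}
Every finite nonempty family $\F\subset\Cnn$ satisfies
$\rho(\F)=\limsup_{k\to\infty}\tau_k^{1/k}$.
\end{Lemma}

\begin{proof}
Let $\tau=\limsup_k\tau_k^{1/k}$. Since $\tau_k\le n\mu_k$, we have $\tau\le\rho(\F)$.

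For the converse, fix $p\ge1$ and set $T=\sum_{i=1}^m(A_i\otimes\overline{A_i})^{\otimes p}$.
Then
\[
 T^k=\sum_{W\in\F_k}(W\otimes\overline W)^{\otimes p}.
\]
The trace of this matrix is $\sum_W|\tr W|^{2p}$. Its entry in row $(i,\dots,i)$ and column
$(j,\dots,j)$ is $\sum_W|W_{ij}|^{2p}$. Since $\|W\|\le n\max_{i,j}|W_{ij}|$, it follows that
\begin{equation}\label{T}
 (\mu_k/n)^{2p}\le\|T^k\|,\qquad 0\le\tr T^k\le m^k\tau_k^{2p}.
\end{equation}
For a single matrix, $\rho(T)=\limsup_k|\tr T^k|^{1/k}$. Indeed,
\[
 \sum_{k\ge0}\tr(T^k)z^k=\sum_\lambda\frac1{1-\lambda z},
\]
where $\lambda$ runs over the eigenvalues of $T$ with multiplicity. The right side has a pole
at $1/\lambda$ for each $\lambda\ne0$, so the radius of convergence is $1/\rho(T)$. Taking
$k$th roots in \eqref{T} and using Gelfand's formula, we obtain
\begin{equation}\label{last}
 \rho(\F)^{2p}\le\rho(T)\le m\,\tau^{2p}.
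\end{equation}
Take $2p$th roots and let $p\to\infty$.
\end{proof}

\begin{Theorem}\label{approx}
Every finite nonempty family $\F\subset\Cnn$ satisfies
\[
 \rho(\F)=\limsup_{k\to\infty}\rho(\Rk(\F_k))^{1/k}.
\]
\end{Theorem}

\begin{proof}
Take $k$th roots in \eqref{sandwich} and apply Lemma~\ref{trace}.
\end{proof}

\subsection{Nonnegative families}

A nonnegative matrix is \emph{primitive} if one of its powers has only positive entries. The
same auxiliary matrix $T$ gives the limit version of Theorem~\ref{approx} found in \cite{LX}.

\begin{Corollary}
If the members of the finite family $\F$ are entrywise nonnegative and some product of them
is primitive, then $\rho(\F)=\lim_{k\to\infty}\rho(\Rk(\F_k))^{1/k}$.
\end{Corollary}

\begin{proof}
Some product $W$ of positive length is entrywise positive, and $T^{|W|}\ge W^{\otimes2p}$
entrywise. So $T$ is primitive. By the Perron--Frobenius theorem \cite{HJ}, $\rho(T)$ is a
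positive simple eigenvalue of $T$ and all other eigenvalues have smaller modulus. Hence
$(\tr T^k)^{1/k}\to\rho(T)$, and \eqref{last} holds with $\tau$ replaced by
$\liminf_k\tau_k^{1/k}$. Letting $p\to\infty$ gives $\rho(\F)\le\liminf_k\tau_k^{1/k}$, and
\eqref{sandwich} completes the proof.
\end{proof}

\section{Concluding remarks}

The finiteness theorem comes down to a dichotomy for the first $N$ factors of a product.
Either they contain a loop between two equal rank-one factors, which can be removed at the
cost of its spectral radius, or they form a simple product, whose norm is controlled by
$\G$. The counterexamples in \cite{BM,BTV} show that ``at most one'' in Theorem~\ref{main}
cannot be replaced by ``at most two''.

The dimension plays no part in Lemma~\ref{key} or Theorem~\ref{main}. With $y^*$ read as a
continuous linear functional, their proofs apply unchanged to finite families of bounded
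operators on a complex Banach space. The arguments of Section~3 do use finite dimension, and
they give no rate of convergence in Theorem~\ref{approx}.

\end{document}
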